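\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}
\newcommand{\bG}{\mathbf G}
\newcommand{\bV}{\mathbf V}
\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf P}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bp}{\mathbf p}
\newcommand{\Si}{\mathcal S_\infty}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A short proof of asymptotic normality in multivariate sparse clustering for extremes}
\author{Claude}
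\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clustering method of \citet{MW24} rests on a functional central limit theorem for the numbers of large observations projected onto the faces of the simplex. We give an elementary proof of this theorem. Each count is a difference of two counts which are monotone in the threshold, so tightness follows from the reflection inequality for a simple random walk. The statement needs a correction: its limit is said to be constant in the threshold, and we show that it never is. We obtain the correct Gaussian process, on the same interval and with one hypothesis fewer. The limit at the random threshold and the Akaike-type penalty then follow by short arguments.
\end{abstract}

\noindent{\it Keywords:} Euclidean projection, functional central limit theorem, hidden regular variation, multivariate extremes

\section{Introduction}

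This article concerns the fluctuations of an estimator of the tail dependence of a random vector $\bX\in\R^d_+$. Write $|\cdot|$ for the $\ell^1$-norm and $\pi$ for the Euclidean projection onto the simplex $\mathbb S^{d-1}_+=\{\by\in\R^d_+:|\by|=1\}$. Following \citet{MW21}, we call $\bX$ \emph{sparsely regularly varying} when
\begin{equation}\label{eq:srv}
\P\big((|\bX|/t,\pi(\bX/t))\in\cdot\mid|\bX|>t\big)\overset{w}{\to}\P((Y,\mathbf Z)\in\cdot)\,,\quad t\to\infty\,,
\end{equation}
where $Y$ is Pareto distributed with index $\alpha>0$. A \emph{cluster} is a nonempty set $\beta\subset\{1,\dots,d\}$, and its face $C_\beta$ consists of the points of the simplex with support $\beta$. The cluster is \emph{extremal} if $p^*(\beta):=\P(\mathbf Z\in C_\beta)>0$.

\citet{MW24}, abbreviated MW below, detect the extremal clusters by counting the large observations projected onto each face. Their main limit theorem (Theorem 1 there\footnote{Statements and numbering refer to the revised text of arXiv:2007.11848 and its Supplementary Material.}) describes these counts as processes indexed by the threshold. Its proof indexes the counts by all unions of faces, applies a bracketing central limit theorem for triangular arrays (\citealp{VW96}, Theorem 2.11.9), and bounds a Vapnik--Chervonenkis dimension. \citet{BF24} use the result without reproving it, and we know of no other proof. General theorems on empirical processes of rare events, such as those of \citet{E97} and \citet{DR10}, also go through entropy.

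The proof given here needs no entropy, bracketing or chaining. An observation belongs to a given cluster on an interval of thresholds. The count is therefore a number of entrances minus a number of exits, and both numbers are monotone and at most of the order of their difference. After symmetrization a monotone count is a simple random walk, and one fourth-moment bound gives tightness.

The theorem cannot be proved word for word, because it is false as printed. MW assert that the limit process is constant in the threshold. They establish convergence at one threshold at a time, and the correlation between two thresholds turns out to be always less than one (Remark \ref{rem:const}). Moreover, the weights with which several clusters are pooled may oscillate and prevent convergence (Example \ref{ex}). Theorem \ref{th:main} is the corrected statement. It keeps the fixed interval, the joint treatment of all poolings, the non-extremal clusters and both centerings. It does not need the admissibility condition which MW impose on the level.

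The ingredients are known. The inequalities describing $\pi^{-1}(C_\beta)$ are due to \citet{MW21}, whose Proposition 2 already expresses $p^*(\beta)$ through the corresponding difference. Symmetrization and L\'evy's inequality are textbook tools \citep{VW96}, and a maximal inequality on the cells of a grid is the classical route to Donsker's theorem \citep{B68}. Reading an Akaike penalty as a covariance is an idea developed by \citet{Ef04}. Our contribution is to apply the difference to the sample paths and to identify the limit.

\paragraph{Outline of the paper}
Section \ref{sec:prelim} sets up the counts and their decomposition. Section \ref{sec:asymp} states the theorem and explains why the corrections are forced. Section \ref{sec:bias} treats the random threshold and the penalty. Proofs are collected in the Supplementary Material, where Sections \ref{pf:diff}--\ref{pf:main} contain the whole proof of Theorem \ref{th:main}.

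\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Fix $\tau>0$ and let $I=[\frac1{1+\tau},1+\tau]$. Bounded functions on $I$, scalar or vector-valued, form the space $\ell^\infty(I)$ with the uniform norm. Probabilities and expectations are outer ones where needed. We use the standard criterion for weak convergence in this space (\citealp{VW96}, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). If processes $\xi_n$ with bounded paths have convergent finite-dimensional distributions and
\begin{equation}\label{eq:crit}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\P\Big(\sup_{|x-x'|\le\delta}|\xi_n(x)-\xi_n(x')|>\epsilon\Big)=0\quad\text{for all }\epsilon>0\,,
\end{equation}
then $\xi_n$ converges in distribution in $\ell^\infty(I)$ to a process with continuous paths.

\subsection{Cluster counts}

Let $\bX_1,\bX_2,\dots$ be independent copies of a vector $\bX$ satisfying \eqref{eq:srv}. Throughout, the level $k=k_n$ and the threshold $u_n\to\infty$ satisfy
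\[
k\to\infty\,,\qquad k/n\to0\,,\qquad k\sim n\P(|\bX|>u_n)\,.
\]
For a Borel set $F\subset\R^d_+$ put
\[
T_n(F)=\sum_{i=1}^n\ind\{\bX_i/u_n\in F\}\,,\qquad \overline T_n(F)=T_n(F)-\E[T_n(F)]\,.
\]
The count of the cluster $\beta$ at the threshold $u_n/x$ is $T_n(x,\beta)=T_n(A(x,\beta))$, where
\[
A(x,\beta)=\{\by\in\R^d_+:x|\by|>1,\ \pi(x\by)\in C_\beta\}\,.
\]
We also set
\[
p_n(\beta)=\P(\pi(\bX/u_n)\in C_\beta\mid|\bX|>u_n)\,,\qquad m_n(\beta)=kp_n(\beta)\,,
\]
and let $\Si=\{\beta:m_n(\beta)\to\infty\}$, a set with $s_\infty$ elements.

\subsection{Impact of the threshold on the counts}

With the convention $\max\emptyset=0$, define
\[
U_\beta(\by)=\sum_{j\in\beta}y_j-|\beta|\max_{i\notin\beta}y_i\,,\qquad
L_\beta(\by)=\sum_{j\in\beta}y_j-|\beta|\min_{i\in\beta}y_i\,,
\]
where $|\beta|$ is the cardinality of $\beta$. These functions are Lipschitz and positively homogeneous of degree one. For $x>0$ let
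\[
B^+(x,\beta)=\{\by:x|\by|>1,\ xU_\beta(\by)\ge1\}\,,\qquad
B^-(x,\beta)=B^+(x,\beta)\cap\{xL_\beta\ge1\}\,.
\]
Both families increase with $x$, and $B^\pm(x,\beta)=x^{-1}B^\pm(1,\beta)$.

\begin{lem}\label{lem:diff}
We have $A(x,\beta)=B^+(x,\beta)\setminus B^-(x,\beta)$. Hence
\[
T_n(x,\beta)=T_n(B^+(x,\beta))-T_n(B^-(x,\beta))\,.
\]
\end{lem}

\section{Asymptotic analysis of the cluster counts}\label{sec:asymp}

\subsection{Hidden regular variation}

Let $\mathbb C\subset\R^d_+$ be a closed cone. As in \citet{LRR14}, regular variation of $\bX$ on $\R^d_+\setminus\mathbb C$ with index $a>0$ and exponent measure $\mu$ has the following meaning. The measure $\mu$ is finite on sets at positive distance from $\mathbb C$ and satisfies $\mu(tF)=t^{-a}\mu(F)$. For some normalizing function $b$, we have $b(t)\P(\bX/t\in F)\to\mu(F)$ whenever the Borel set $F$ is at positive distance from $\mathbb C$ and $\mu(\partial F)=0$. We work under Assumption 1 of MW.

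\begin{ass}\label{ass}
For each cluster $\beta$, regular variation holds on $\R^d_+\setminus\{U_\beta\le0\}$, with index $\alpha(\beta)$ and an exponent measure $\mu_\beta$ such that $\mu_\beta(L_\beta<1\le U_\beta)>0$.
\end{ass}

\begin{rem}
MW print the removed cone as $\{U_\beta\ge0\}$. That cone contains the set which must have positive mass, so the sign is a misprint; their proof uses the form above. For $\beta=\{1,\dots,d\}$ they do not specify the empty maximum. Our convention makes $\{L_\beta<1\le U_\beta\}$ equal to $A(1,\beta)$ up to a null set, as their proof requires.
\end{rem}

Normalize the exponent measures by setting $\nu_\beta=\mu_\beta/\mu_\beta(L_\beta<1\le U_\beta)$.

\begin{lem}\label{lem:rv}
Suppose that Assumption \ref{ass} holds. Let $F$ be formed from finitely many sets $B^\pm(x',\gamma)$ by intersections and differences, and suppose that $F\subset B^+(x,\beta)$ for some $x>0$. Then
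\[
\lim_{n\to\infty}\frac{\E[T_n(F)]}{m_n(\beta)}
=\lim_{t\to\infty}\frac{\P(\bX/t\in F)}{\P(\bX/t\in A(1,\beta))}=\nu_\beta(F)<\infty\,.
\]
Moreover $\nu_\beta(A(x,\beta))=x^{\alpha(\beta)}$.
\end{lem}

\subsection{Asymptotic normality}

Given $0\le s<r\le s_\infty$ and distinct $\beta_1,\dots,\beta_r\in\Si$, MW keep the first $s$ counts separate and pool the others:
\begin{align*}
\bT^{s,r}_n(x)&=\Big(T_n(x,\beta_1),\dots,T_n(x,\beta_s),\sum_{j=s+1}^rT_n(x,\beta_j)\Big)^\top,\\
\bP^{s,r}_n(x)&=\Big(x^{\alpha(\beta_1)}p_n(\beta_1),\dots,x^{\alpha(\beta_s)}p_n(\beta_s),\sum_{j=s+1}^rx^{\alpha(\beta_j)}p_n(\beta_j)\Big)^\top.
\end{align*}
The process in their theorem is
\begin{equation}\label{eq:V}
\bV^{s,r}_n(x)=\sqrt k\,\Diag(\bP^{s,r}_n(x))^{-1/2}\Big(\frac{\bT^{s,r}_n(x)}k-\E\Big[\frac{\bT^{s,r}_n(x)}k\Big]\Big)\,.
\end{equation}
It is a linear image of the vector $\bG_n(x)$ with coordinates
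\[
G_n(x,\beta)=\frac{\overline T_n(A(x,\beta))}{\sqrt{x^{\alpha(\beta)}m_n(\beta)}}\,,\quad\beta\in\Si\,.
\]
Indeed $\bV^{s,r}_n(x)=M^{s,r}_n(x)\bG_n(x)$, where row $j\le s$ of the matrix $M^{s,r}_n(x)$ selects the coordinate $\beta_j$. The last row has the entry
\begin{equation}\label{eq:w}
\Big(\sum_{l=s+1}^rx^{\alpha(\beta_l)-\alpha(\beta_j)}\frac{p_n(\beta_l)}{p_n(\beta_j)}\Big)^{-1/2}
\end{equation}
in column $\beta_j$ for $s<j\le r$, and zeros elsewhere. These $s+1$ rows are orthonormal. Stacking over all choices of $s,r,\beta_1,\dots,\beta_r$, we write $\bV_n=M_n\bG_n$.

\begin{theo}\label{th:main}
Under Assumption \ref{ass} the following statements hold.
\begin{enumerate}
\item In $\ell^\infty(I)$ we have $\bG_n\dto\bG$, a centered Gaussian process with continuous paths and
\begin{equation}\label{eq:cov}
\Cov\big(G(x,\beta),G(x',\gamma)\big)=\sqrt{\frac{\nu_\beta(F)\,\nu_\gamma(F)}{x^{\alpha(\beta)}\,{x'}^{\alpha(\gamma)}}}\,,\qquad F=A(x,\beta)\cap A(x',\gamma)\,.
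\end{equation}
For each $x$ the vector $\bG(x)$ is standard Gaussian.
\item For every bounded continuous function $f$ on $\ell^\infty(I)$,
\[
\E[f(\bV_n)]-\E[f(M_n\bG)]\to0\,.
\]
If the ratios $p_n(\beta)/p_n(\gamma)$, $\beta,\gamma\in\Si$, converge in $[0,\infty]$, then $M_n$ has a uniform limit $M$ and $\bV_n\dto M\bG$ in $\ell^\infty(I)$.
\item Whether or not these ratios converge, for each $x\in I$ the vector $\bV^{s,r}_n(x)$ converges in distribution to a standard Gaussian vector of $\R^{s+1}$. If $\delta_n\to0$, then $\sup_{|x-x'|\le\delta_n}|\bV_n(x)-\bV_n(x')|\to0$ in probability.
\item Suppose in addition that, for all $\beta\in\Si$,
\begin{equation}\label{eq:bias}
\sup_{x\in I}\sqrt{\frac k{p_n(\beta)}}\,\Big|\frac nk\P(\bX/u_n\in A(x,\beta))-x^{\alpha(\beta)}p_n(\beta)\Big|\to0\,.
\end{equation}
Then statements 2 and 3 remain true when the expectation in \eqref{eq:V} is replaced by $\bP^{s,r}_n(x)$.
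\end{enumerate}
\end{theo}

\begin{rem}[The limit is never constant]\label{rem:const}
Take $\gamma=\beta$ and $x<x'$ in \eqref{eq:cov}. Since $\nu_\beta(F)\le\nu_\beta(A(x,\beta))=x^{\alpha(\beta)}$,
\[
\Cov\big(G(x,\beta),G(x',\beta)\big)\le(x/x')^{\alpha(\beta)/2}<1\,.
\]
Thus $G(x,\beta)\ne G(x',\beta)$ almost surely. As $\bV^{0,1}_n=G_n(\cdot,\beta_1)$, the constant limit stated by MW is impossible for every $\tau>0$. For instance, when $d=1$ the process $x^{\alpha/2}G(x,\{1\})$ is a Brownian motion at time $x^\alpha$. By statement 3, a constant limit for $\bV_n^{s,r}$ is correct on intervals shrinking to a point.
\end{rem}

MW also assume that the level is \emph{admissible}: almost surely for large $n$, the clusters observed at the $(k+1)$-th largest norm are exactly those of $\Si$. Theorem \ref{th:main} does not use this condition. Nor would it allow one to replace $M_n$ by a fixed matrix in statement 2.

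\begin{ex}[Oscillating weights]\label{ex}
Let $h(t)=2+\sin(\log\log t)$. Take positive variables $R_0,R_1,R_2$ with continuous distributions and tails $t^{-1}$, $t^{-2}h(t)$, $t^{-2}$ for large $t$. Let $\bX$ be the mixture which is $R_0(1,1,1)$ with probability $1/3$, and each of
\[
R_1(3,2,1)\,,\quad R_1(3,1,2)\,,\quad R_2(1,2,3)\,,\quad R_2(1,3,2)
\]
with probability $1/6$. Choose $k=\lfloor n^{3/4}\rfloor$ and $u_n=n^{1/4}$. Then Assumption \ref{ass} holds and the level is admissible. However, for $\beta_1=\{1\}$ and $\beta_2=\{2,3\}$ the process $\bV^{0,2}_n$ has no limit in distribution. The verification is in Section \ref{pf:ex}.
\end{ex}

\section{Application to the bias selection}\label{sec:bias}

We check that the corrected theorem still supports the selection of clusters. Like MW, we take the norms of the observations to be almost surely distinct, and order them as $|\bX_{(1)}|>\dots>|\bX_{(n)}|$. Put
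\[
x_n=u_n/|\bX_{(k+1)}|\,,\qquad T_{n,k}(\beta)=T_n(x_n,\beta)\,,
\]
so that $\sum_\beta T_{n,k}(\beta)=k$. Assumption \ref{ass} for $\beta=\{1,\dots,d\}$ includes ordinary regular variation. Therefore, for every $\beta$,
\begin{equation}\label{eq:pstar}
\P(\pi(\bX/t)\in C_\beta\mid|\bX|>t)\to p^*(\beta)\,,\quad t\to\infty\,,
\end{equation}
by \citet{MW21}, Proposition 2. In particular $\bP^{s,r}_n(1)$ has a limit $\bP^{s,r}$. The second bias condition of MW is
\begin{equation}\label{eq:bias2}
\sqrt k\,(p_n(\beta)-p^*(\beta))\to0\,,\quad\beta\in\Si\,.
\end{equation}

\begin{prop}\label{prop}
Under Assumption \ref{ass}, \eqref{eq:bias} and \eqref{eq:bias2},
\[
\bY^{s,r}_n:=\sqrt k\,\Diag(\bP^{s,r}_n(1))^{-1/2}\Big(\frac{\bT^{s,r}_n(x_n)}k-\bP^{s,r}_n(1)\Big)
\dto\mathcal N\Big(0,\,Id_{s+1}-\sqrt{\bP^{s,r}}\sqrt{\bP^{s,r}}^{\top}\Big)\,,
\]
and $\limsup_n\E[|\bY^{s,r}_n|^4]<\infty$.
\end{prop}

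When $\beta_1,\dots,\beta_r$ include all extremal clusters, the covariance matrix is a projection of rank $s$, and we recover Proposition 3 of MW and its chi-squared limit. In general it is the covariance computed in their proof.

Now let $r=s_\infty$, fix a deterministic enumeration of $\Si$, and let $T_1,\dots,T_{s+1}$ be the coordinates of $\bT^{s,r}_n(x_n)$. On the event that the observed clusters are those of $\Si$, the multinomial log-likelihood of MW is
\[
\ell_n(\bp)=c+\sum_{j=1}^{s+1}T_j\log p_j\,.
\]
Here $p_{s+1}$ is the total probability of the pooled clusters, $c$ depends on the counts but not on $\bp$, and the estimator is $\hat p_j=T_j/k$. Off this event a count may vanish, so a convention is needed to keep expectations finite. We retain the formula for $\ell_n$ and set $\hat p_j=(T_j\vee1)/k$.

\begin{theo}\label{th:aic}
Under the assumptions of Proposition \ref{prop},
\[
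\E\Big[\ell_n(\hat\bp)-\E[\ell_n(\bp)]\big|_{\bp=\hat\bp}\Big]\to s\,.
\]
\end{theo}

This is the convergence in Theorem 2 of MW, after the log-likelihood of the true distribution has been cancelled from the Kullback--Leibler divergence. We make no claim for labels sorted according to the data, nor about their level selection.

\section{Conclusion}

The cluster counts inherit their tightness from two monotone counts, and their joint limit is given by \eqref{eq:cov}. This limit varies with the threshold. The bias selection is unaffected by the correction because it evaluates the process only at a random point converging to $1$, where continuity of the paths is enough.

\begin{thebibliography}{99}
\bibitem[Billingsley(1968)]{B68}
{\sc Billingsley, P.} (1968). {\em Convergence of Probability Measures.} Wiley, New York.

\bibitem[Butsch and Fasen-Hartmann(2024)]{BF24}
{\sc Butsch, L. and Fasen-Hartmann, V.} (2024). Information criteria for the number of directions of extremes in high-dimensional data. arXiv:2409.10174.

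\bibitem[Drees and Rootz\'en(2010)]{DR10}
{\sc Drees, H. and Rootz\'en, H.} (2010). Limit theorems for empirical processes of cluster functionals. {\em The Annals of Statistics} {\bf 38,} 2145--2186.

\bibitem[Duchi et al.(2008)]{D08}
{\sc Duchi, J., Shalev-Shwartz, S., Singer, Y. and Chandra, T.} (2008). Efficient projections onto the $\ell_1$-ball for learning in high dimensions. {\em Proceedings of the 25th International Conference on Machine Learning,} 272--279.

\bibitem[Efron(2004)]{Ef04}
{\sc Efron, B.} (2004). The estimation of prediction error: covariance penalties and cross-validation. {\em Journal of the American Statistical Association} {\bf 99,} 619--632.

\bibitem[Einmahl(1997)]{E97}
{\sc Einmahl, J. H. J.} (1997). Poisson and Gaussian approximation of weighted local empirical processes. {\em Stochastic Processes and their Applications} {\bf 70,} 31--58.

\bibitem[Lindskog et al.(2014)]{LRR14}
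{\sc Lindskog, F., Resnick, S. I. and Roy, J.} (2014). Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. {\em Probability Surveys} {\bf 11,} 270--314.

\bibitem[Meyer and Wintenberger(2021)]{MW21}
{\sc Meyer, N. and Wintenberger, O.} (2021). Sparse regular variation. {\em Advances in Applied Probability} {\bf 53,} 1115--1148.

\bibitem[Meyer and Wintenberger(2024)]{MW24}
{\sc Meyer, N. and Wintenberger, O.} (2024). Multivariate sparse clustering for extremes. {\em Journal of the American Statistical Association} {\bf 119,} 1911--1922. arXiv:2007.11848.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
{\sc van der Vaart, A. W. and Wellner, J. A.} (1996). {\em Weak Convergence and Empirical Processes.} Springer, New York.
\end{thebibliography}

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:diff}}\label{pf:diff}

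By homogeneity we may take $x=1$. For $|\by|>1$ let $\lambda>0$ be the unique solution of $\sum_i(y_i-\lambda)_+=1$, and put $w_i=(y_i-\lambda)_+$. Then $\pi(\by)=\mathbf w$ \citep{D08}, because $\langle\by-\mathbf w,\mathbf z\rangle\le\lambda=\langle\by-\mathbf w,\mathbf w\rangle$ for all $\mathbf z$ in the simplex.

If $\mathbf w\in C_\beta$, then $\lambda$ equals $\lambda_\beta:=(\sum_{j\in\beta}y_j-1)/|\beta|$ and
\[
\max_{i\notin\beta}y_i\le\lambda_\beta<\min_{i\in\beta}y_i\,.
\]
Conversely, these inequalities give $\sum_i(y_i-\lambda_\beta)_+=1$, hence $\lambda=\lambda_\beta$ and $\mathbf w\in C_\beta$. They are equivalent to $L_\beta(\by)<1\le U_\beta(\by)$. \qed

\subsection{Proof of Lemma \ref{lem:rv}}

Let $g$ be one of the functions $|\cdot|$, $U_\gamma$, $L_\gamma$. The sets $\{g=c,\,U_\beta>0\}$, $c>0$, are disjoint and $\mu_\beta$ is $\sigma$-finite, so one of them is null. They are dilates of each other, so all of them are null.

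The set $F$ lies in the closed set $\{U_\beta\ge1/x\}$, which is at positive distance from $\{U_\beta\le0\}$ since $U_\beta$ is Lipschitz. Its boundary is covered by finitely many of the null sets above. Hence $b(t)\P(\bX/t\in F)\to\mu_\beta(F)<\infty$. This applies in particular to $A(1,\beta)$, which differs from $\{L_\beta<1\le U_\beta\}$ only within the null set $\{|\by|=1,\,U_\beta>0\}$. Taking the quotient gives the limit in $t$. The limit in $n$ follows from $m_n(\beta)\sim n\P(\bX/u_n\in A(1,\beta))$, and the last assertion from $A(x,\beta)=x^{-1}A(1,\beta)$. \qed

\subsection{A maximal inequality}

\begin{lem}\label{lem:max}
Let $(F_x)_{a\le x\le b}$ be an increasing family of Borel sets and $\lambda=\E[T_n(F_b)]$. Then
\[
\E\Big[\sup_{a\le x\le b}|\overline T_n(F_x)|^4\Big]\le96\,(\lambda+\lambda^2)\,.
\]
\end{lem}

\begin{proof}
Both $T_n(F_x)$ and its mean are monotone in $x$. The supremum can thus be restricted to the endpoints, the rationals and the discontinuities of the mean, and is measurable.

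By Jensen's inequality, the left-hand side can only increase when the mean is replaced by the count from an independent sample. The $n$ summands are then symmetric, so we may multiply them by independent uniform signs $\varepsilon_i$. Separating the two samples by the triangle inequality in $L^4$ gives the bound
\[
16\,\E\Big[\sup_x\Big|\sum_{i=1}^n\varepsilon_i\ind\{\bX_i/u_n\in F_x\}\Big|^4\Big]\,.
\]
Condition on the sample and let $N=T_n(F_b)$. The sets $\{i:\bX_i/u_n\in F_x\}$ are nested, so they are initial segments of a single list of $N$ indices. The last supremum is therefore at most $\max_{j\le N}S_j^4$ for a simple random walk $S$. L\'evy's reflection inequality $\P(\max_{j\le N}|S_j|\ge t)\le2\P(|S_N|\ge t)$ bounds its conditional expectation by $2\E[S_N^4\mid N]\le6N^2$. Finally $N$ is binomial, so $\E[N^2]\le\lambda+\lambda^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

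Put $W_n(x,\beta)=\overline T_n(A(x,\beta))/\sqrt{m_n(\beta)}=x^{\alpha(\beta)/2}G_n(x,\beta)$ for $\beta\in\Si$.

\medskip\noindent 1. \underline{Finite-dimensional distributions}

\smallskip
With $F=A(x,\beta)\cap A(x',\gamma)$ we have
\[
\Cov\big(W_n(x,\beta),W_n(x',\gamma)\big)
=\sqrt{\frac{\E[T_n(F)]}{m_n(\beta)}\,\frac{\E[T_n(F)]}{m_n(\gamma)}}
-\frac{\E[T_n(x,\beta)]\,\E[T_n(x',\gamma)]}{n\sqrt{m_n(\beta)m_n(\gamma)}}\,.
\]
Lemma \ref{lem:rv} applies to $F$ both with $\beta$ and with $\gamma$. So the first term tends to $\sqrt{\nu_\beta(F)\nu_\gamma(F)}$, while the second is $O(k/n)$.

A fixed linear combination of values of $W_n$ thus has a convergent variance. It is a sum of $n$ independent centered terms, uniformly bounded by a constant times $\max_{\beta\in\Si}m_n(\beta)^{-1/2}\to0$. Lindeberg's theorem shows that the finite-dimensional distributions of $\bG_n$ converge to the centered Gaussian ones with covariance \eqref{eq:cov}. For $x=x'$ this covariance is the identity, because the sets $A(x,\beta)$ are disjoint.

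\medskip\noindent 2. \underline{Equicontinuity}

\smallskip
Fix $\beta\in\Si$ and write $B^\pm_x=B^\pm(x,\beta)$. Cut $I$ into $q$ cells of equal length. For $x$ in a cell $[a,b]$, Lemma \ref{lem:diff} gives
\[
W_n(x,\beta)-W_n(a,\beta)=\frac{\overline T_n(B^+_x\setminus B^+_a)-\overline T_n(B^-_x\setminus B^-_a)}{\sqrt{m_n(\beta)}}\,.
\]
Both families of sets increase with $x$. By Lemma \ref{lem:rv} and homogeneity,
\[
\frac{\E[T_n(B^\pm_b\setminus B^\pm_a)]}{m_n(\beta)}\to\big(b^{\alpha(\beta)}-a^{\alpha(\beta)}\big)\nu_\beta(B^\pm_1)\le\frac Cq\,,
\]
where $C$ depends neither on $q$ nor on the cell. Since $m_n(\beta)\to\infty$, Lemma \ref{lem:max} yields
\[
\limsup_n\E\Big[\sup_{a\le x\le b}|W_n(x,\beta)-W_n(a,\beta)|^4\Big]\le\frac{C'}{q^2}\,,\qquad C'=16\cdot96\,C^2.
\]
Let $\delta$ be the length of a cell. Points at distance at most $\delta$ lie in one cell or in two adjacent ones, so the increment between them is a signed sum of at most three increments of the above form. Markov's inequality and a union bound over the $q$ cells give
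\[
\limsup_n\P\Big(\sup_{|x-x'|\le\delta}|W_n(x,\beta)-W_n(x',\beta)|>3\epsilon\Big)\le\frac{C'}{q\,\epsilon^4}\,.
\]
Letting $q\to\infty$ proves \eqref{eq:crit} for each of the finitely many coordinates of $W_n$. Multiplication by $x^{-\alpha(\beta)/2}$ now gives statement 1.

\medskip\noindent 3. \underline{Pooling and centering}

\smallskip
Suppose first that all ratios $p_n(\beta)/p_n(\gamma)$ converge in $[0,\infty]$. The sum in \eqref{eq:w} is at least $1$, and uniformly on $I$ it either converges or tends to infinity. So $M_n$ converges uniformly to a continuous $M$. It follows that $M_n\bG_n\dto M\bG$ and $M_n\bG\dto M\bG$. The limit has continuous paths, and $M^{s,r}(x)\bG(x)$ is standard Gaussian because $M^{s,r}(x)$ has orthonormal rows. This proves statements 2 and 3 in this case.

In general, every subsequence has a further subsequence along which the ratios converge. The first assertion of statement 2 and both assertions of statement 3 have limits which do not depend on that subsequence. They therefore hold along the whole sequence.

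Finally, the change of centering in statement 4 adds $M_n(x)\mathbf e_n(x)$ to $\bV_n(x)$, where
\[
e_n(x,\beta)=\frac{\E[T_n(x,\beta)]-x^{\alpha(\beta)}m_n(\beta)}{\sqrt{x^{\alpha(\beta)}m_n(\beta)}}\,.
\]
By \eqref{eq:bias}, $\mathbf e_n\to0$ uniformly on $I$, and the entries of $M_n$ lie in $[0,1]$. \qed

\subsection{Proof of Proposition \ref{prop}}

The numbers of norms above $(1+\tau)u_n$ and above $u_n/(1+\tau)$ are binomial, with means equivalent to $k(1+\tau)^{-\alpha}$ and $k(1+\tau)^{\alpha}$. If $x_n\notin I$, then the first exceeds $k$ or the second is at most $k$. Chernoff's bound gives $\kappa>0$ such that, for large $n$,
\begin{equation}\label{eq:chernoff}
\P(x_n\notin I)\le2e^{-\kappa k}\,.
\end{equation}
This holds for every $\tau>0$ and uses no bias condition. In particular $x_n\to1$ in probability.

For $\beta\in\Si$ let $Y_n(\beta)=(T_{n,k}(\beta)-m_n(\beta))/\sqrt{m_n(\beta)}$, so that $\bY^{s,r}_n=M^{s,r}_n(1)\bY_n$. For large $n$ we have $|Y_n(\beta)|\le k$. By \eqref{eq:chernoff}, the event $\{x_n\notin I\}$ then contributes neither to the limit nor to the fourth moment. All variables below are restricted to $\{x_n\in I\}$.

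Put $\Delta_n=\sqrt k(x_n-1)$ and write $x_n^{\alpha(\beta)}-1=c_n(\beta)(x_n-1)$. By the mean value theorem, $c_n(\beta)$ stays between two positive constants and tends to $\alpha(\beta)$ in probability. Condition \eqref{eq:bias} gives
\begin{equation}\label{eq:Y}
Y_n(\beta)=W_n(x_n,\beta)+\sqrt{p_n(\beta)}\,c_n(\beta)\Delta_n+o(1)\,,
\end{equation}
with a deterministic bound on the remainder. By equicontinuity, $W_n(x_n,\beta)=G_n(1,\beta)+o_\P(1)$. This term is also bounded in $L^4$, by Lemma \ref{lem:max} applied to $(B^\pm(x,\beta))_{x\in I}$.

We determine $\Delta_n$ from the fact that the counts add up to $k$. This fact gives
\[
\eta_n:=\sum_{\beta\in\Si}\sqrt{p_n(\beta)}\,Y_n(\beta)
=\frac1{\sqrt k}\sum_{\beta\notin\Si}\big(m_n(\beta)-T_{n,k}(\beta)\big)\,.
\]
All extremal clusters lie in $\Si$, so \eqref{eq:bias2} implies $\sum_{\beta\notin\Si}m_n(\beta)=o(\sqrt k)$. For $\beta\notin\Si$ we have $T_{n,k}(\beta)\le T_n(B^+(1+\tau,\beta))$. The right-hand side has mean $o(\sqrt k)$ by Lemma \ref{lem:rv}, hence $L^4$-norm $o(\sqrt k)$ by Lemma \ref{lem:max}. Thus $\eta_n\to0$ in $L^4$. Multiplying \eqref{eq:Y} by $\sqrt{p_n(\beta)}$ and summing yields
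\begin{equation}\label{eq:Delta}
\Delta_n\sum_{\beta\in\Si}p_n(\beta)c_n(\beta)=\eta_n-\sum_{\beta\in\Si}\sqrt{p_n(\beta)}\,W_n(x_n,\beta)+o(1)\,.
\end{equation}
The sum on the left is bounded away from zero. So $\Delta_n$, and with it $\bY_n$, is bounded in $L^4$.

If $p^*(\beta)>0$, then $\P(\bX/t\in A(1,\beta))\sim p^*(\beta)\P(|\bX|>t)$ by \eqref{eq:pstar}, and Lemma \ref{lem:rv} forces $\alpha(\beta)=\alpha$. Let $\mathbf v=(\sqrt{p^*(\beta)})_{\beta\in\Si}$, a Euclidean unit vector. Equations \eqref{eq:Delta} and \eqref{eq:Y} become
\[
\alpha\Delta_n=-\mathbf v^\top\bG_n(1)+o_\P(1)\,,\qquad
\bY_n=(Id-\mathbf v\mathbf v^\top)\bG_n(1)+o_\P(1)\,.
\]
Hence $\bY_n\dto\mathcal N(0,Id-\mathbf v\mathbf v^\top)$. Every limit point $M$ of $M^{s,r}_n(1)$ satisfies $MM^\top=Id_{s+1}$ and $M\mathbf v=\sqrt{\bP^{s,r}}$, which gives the stated covariance. \qed

\subsection{Proof of Theorem \ref{th:aic}}

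Let $m_j\to\infty$ be the $j$-th coordinate of $k\bP^{s,r}_n(1)$, and set
\[
Y_j=\frac{T_j-m_j}{\sqrt{m_j}}\,,\qquad H_j=\sqrt{m_j}\,\log\frac{T_j\vee1}{m_j}\,.
\]
The term $c$ cancels in expectation, so the quantity in the theorem equals
\[
\sum_{j=1}^{s+1}\E\big[(T_j-\E[T_j])\log\hat p_j\big]=\sum_{j=1}^{s+1}\Cov(Y_j,H_j)\,.
\]
Since $Y_j$ is tight, $H_j-Y_j\to0$ in probability. Suppose that $m_j\ge2$. If $T_j\ge m_j/2$, then $|H_j|\le2|Y_j|$. Otherwise $|H_j|\le\sqrt{m_j}\log m_j\le m_j\le4Y_j^2$. The fourth-moment bound of Proposition \ref{prop} therefore makes $Y_j$, $H_j$ and $Y_jH_j$ uniformly integrable. Consequently $\Cov(Y_j,H_j)\to1-P^{s,r}_j$. As $r=s_\infty$, the coordinates of $\bP^{s,r}$ add up to $1$, and these limits add up to $s$. \qed

\subsection{Verification of Example \ref{ex}}\label{pf:ex}

We have $\P(|\bX|>t)\sim1/t$, and the diagonal ray dominates the tail. This gives \eqref{eq:srv}, and Assumption \ref{ass} for $\{1,2,3\}$.

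For a proper cluster, $U_\beta$ vanishes on the diagonal. At each of the other four generating vectors, exactly two proper clusters have $U_\beta>0$. One is the position of the largest entry, with $(L_\beta,U_\beta)=(0,1)$. The other consists of the positions of the two largest entries, with $(L_\beta,U_\beta)=(1,3)$. Every proper cluster occurs in this way. Those containing $1$ involve only $R_1$, and the others only $R_2$. Since $h$ is slowly varying, Assumption \ref{ass} holds for them with $\alpha(\beta)=2$.

For every cluster, the set $B^+(2/3,\beta)\setminus B^-(3/2,\beta)$ contains $\bX/u_n$ with probability at least a constant times $n^{-1/2}$. It is contained in $A(x,\beta)$ for all $x\in[2/3,3/2]$. So all seven clusters belong to $\Si$. By \eqref{eq:chernoff} with $\tau=1/2$ and the Borel--Cantelli lemma, almost surely all of them are observed for large $n$. The level is thus admissible.

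For large $t$,
\[
\P(\bX/t\in A(1,\beta_1))=\frac{h(t)}{3t^2}\,,\qquad
\P(\bX/t\in A(1,\beta_2))=\frac{\P(t/3\le R_2<t)}3=\frac8{3t^2}\,.
\]
The squared weights \eqref{eq:w} are therefore $\theta_n=h(u_n)/(h(u_n)+8)$ and $1-\theta_n$, and $\theta_n$ has both $1/9$ and $3/11$ as limit points. The processes $G(\cdot,\beta_1)$ and $G(\cdot,\beta_2)$ are uncorrelated, since $\nu_{\beta_1}$ is carried by rays on which $U_{\beta_2}<0$. For $x\in I$ with $1<x<3$, formula \eqref{eq:cov} shows that the covariance of $M^{0,2}_n\bG$ between the points $1$ and $x$ is
\[
\frac1x\Big(\theta_n+(1-\theta_n)\,\frac{9-x^2}8\Big)\,.
\]
This sequence does not converge. By statement 2 of Theorem \ref{th:main}, $\bV^{0,2}_n$ has two different subsequential limits. \qed

\end{document}
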